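\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}
\title{Entropy Functions on Two-Dimensional Faces Spanned by a Matroid and a Rank-One Matroid: A~Short Proof of the Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He and Chen showed that if a matroid and a rank-1 matroid span a 2-dimensional face of the polymatroidal region, then the face is all-entropic, Mat\'u\v{s}-type, Chen-Yeung-type or non-entropic. Their proofs restrict the face to circuits and analyze support graphs. We give a short, self-contained proof of this classification, including the criteria for the types, that needs neither step. It rests on the fact that the self-information of each outcome is a linear combination of the two rank functions spanning the face.
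\end{abstract}

\section{Introduction}
Let $N_n=\{1,\dots,n\}$ and let $X=(X_i,i\in N_n)$ be a random vector with finite alphabets. Its \emph{entropy function} assigns the entropy $H(X_S)$ to each $S\subseteq N_n$, where logarithms are natural. Set functions arising in this way are called \emph{entropic}, and they form the \emph{entropy region} $\Gamma_n^*$. This region lies in the \emph{polymatroidal region} $\Gamma_n$, the cone of all $\bh:2^{N_n}\to\mathbb{R}$ with $\bh(\emptyset)=0$ that satisfy the elemental inequalities \cite[Chapter 14]{yeung}
\begin{align}
\bh(N_n)&\ge \bh(N_n\setminus i),\label{eq:mon}\\
\bh(iK)+\bh(jK)&\ge \bh(K)+\bh(ijK).\label{eq:sub}
\end{align}
Here $i,j\in N_n$ are distinct, $K\subseteq N_n\setminus\{i,j\}$, and juxtaposition denotes union.

In 1998, Zhang and Yeung showed that $\Gamma_n^*$ is not dense in $\Gamma_n$ for $n\ge4$ \cite{zy}. One way to study the difference between the two regions is to find the entropic points of one face of $\Gamma_n$ at a time. Mat\'u\v{s} did so for a 2-dimensional face of $\Gamma_3$ in 2006 \cite{matus}, and Chen and Yeung for a second one in 2012 \cite{cy}. The 2-dimensional faces of $\Gamma_4$ were settled by Liu, Chen and Cheng \cite{lc1,lc2,lc3}.

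In 2026, He and Chen considered, for every $n$, the 2-dimensional faces spanned by a matroid $M$ and a rank-1 matroid, and divided them into four types \cite[Theorems 16 and 17]{hc1}. Their later paper gives a more detailed proof and explicit criteria \cite[Theorems III.2 and III.3]{hc2}. Both proofs restrict the face to the circuits of $M$. Several kinds of circuit are computed separately, and a lemma on multipartite support graphs is needed for one kind and for a pair of triangles sharing an element. Both proofs also quote the theorem of \cite{matus} and the description of the entropic multiples of a matroid rank function.

This paper gives a shorter proof of the same classification. The hypothesis that the two matroids span a face says that the elemental equalities they share have only a 2-dimensional space of solutions. The self-information $S\mapsto-\log p(x_S)$ of every outcome $x$ is one of these solutions, so it has just two free coefficients. For the Chen-Yeung type, where most of the earlier work lies, the first coefficient is a function of each of two independent random variables. It is therefore constant, and this forces a uniform distribution. This argument replaces the circuit computations and the support graphs. The same description of the self-information gives the two quoted results in a few lines each, so only textbook facts are assumed.

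Turning entropy equalities into identities between probabilities is standard; see, e.g., \cite{lc1,hc1,hc2}. Lemma~\ref{lem:point} does this for all the equalities of a face at once, and we claim no priority for it. The contribution is its use in Proposition~\ref{prop:cy}, and our comparison with \cite{hc2} concerns only the rank-one part of that paper. The criteria in Theorem~\ref{thm:main} are those of \cite{hc2}. The constructions of entropic points and the conditioning argument in Proposition~\ref{prop:nested} are also known, and are credited where they appear.

Section~\ref{sec:form} fixes the notation and recalls the four types. Section~\ref{sec:main} contains the proof.

\section{Problem formulation}\label{sec:form}
\subsection{Preliminaries on matroids}
A \emph{matroid} $M$ on $N_n$ is given by an integer-valued rank function $\br\in\Gamma_n$ with $\br(S)\le|S|$ for all $S$. Its \emph{rank} is $\br(N_n)$. A set $S$ is \emph{independent} if $\br(S)=|S|$, and a minimal dependent set is a \emph{circuit}. An independent set can be augmented to the size of any larger independent set by elements of the latter \cite{oxley}.

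Elements of rank $0$ are \emph{loops}, and $E$ denotes the set of nonloops of $M$. The set $E$ splits into \emph{parallel classes}, where $i$ and $j$ are in the same class if $\br(ij)=1$.

For nonempty $\alpha\subseteq N_n$, let $U_\alpha$ be the rank-1 matroid with set of nonloops $\alpha$. Its rank function $\bu_\alpha(S)$ is $1$ if $S$ meets $\alpha$ and $0$ otherwise. For $\alpha=N_{n'}$ this is the matroid $U^n_{1,n'}$ of \cite{hc1}.

\subsection{Preliminaries on polyhedral cones}\label{sec:cones}
A \emph{face} of $\Gamma_n$ is obtained by requiring equality in some of the elemental inequalities \cite{ziegler}. A 1-dimensional face is an \emph{extreme ray}. If a sum of members of $\Gamma_n$ lies in a face, then so does each summand.

By the \emph{equalities of} a face $G$ we mean all instances of \eqref{eq:mon} and \eqref{eq:sub} that hold with equality throughout $G$. We need the following standard fact.
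\begin{itemize}
\item[$(*)$] If a set function $\bg$ with $\bg(\emptyset)=0$ satisfies the equalities of $G$, then $\bg$ is in the linear span of $G$.
\end{itemize}
Indeed, all other elemental inequalities are strict at a relative interior point $\bh$ of $G$, so $\bh+\varepsilon\bg\in G$ for small $\varepsilon>0$.

\subsection{Four types of $(M,U_\alpha)$}
\emph{Throughout the paper, $\br$ and $\bu_\alpha$ generate the two extreme rays of a 2-dimensional face $F=(M,U_\alpha)$ of $\Gamma_n$.} For $a,b\ge0$, the pair $(a,b)$ stands for $a\br+b\bu_\alpha$. Put
\[
\chi_M=\{v\in\mathbb{Z}:\ v\ge2,\ (\log v)\,\br\in\Gamma_n^*\}.
\]

\begin{definition}[\cite{hc1}]\label{def:types}
The face $F$ is
\begin{enumerate}
\item \textbf{all-entropic} if every $(a,b)$ with $a,b>0$ is entropic;
\item \textbf{Mat\'u\v{s}-type} if every entropic $(a,b)$ satisfies $a+b\ge\log\lceil e^a\rceil$, and $(a,b)$ is entropic whenever $\log(v-1)<a<\log v\le a+b$ with $v\in\chi_M$;
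\item \textbf{Chen-Yeung-type} if $e^a$ is an integer for every entropic $(a,b)$ with $b>0$, and $(\log v,b)$ is entropic for all $v\in\chi_M$ and $b>0$;
\item \textbf{non-entropic} if no $(a,b)$ with $a,b>0$ is entropic.
\end{enumerate}
\end{definition}

For example, let $n=3$ and $\br(S)=\min\{2,|S|\}$. Then $|\alpha|=2$ gives the face studied by Mat\'u\v{s} \cite{matus}, and $|\alpha|=1$ the one studied by Chen and Yeung \cite{cy}.

\section{Entropy functions on 2-dimensional faces $(M,U_\alpha)$}\label{sec:main}
In Sections~\ref{sec:self}--\ref{sec:in} we assume that $M$ has rank at least~$2$. Identities between random variables are meant on outcomes of positive probability.

\subsection{Self-information on a face}\label{sec:self}
We begin with two familiar facts. First, if $W$ is a function of $Y$ and also a function of $Z$, then by data processing
\begin{equation}\label{eq:common}
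H(W)\le I(Y;Z),\qquad H(W|T)\le I(Y;Z|T)
\end{equation}
for every $T$. In particular, $W$ is constant if $Y$ and $Z$ are independent. The second fact is the following.

\begin{lemma}\label{lem:add}
Sums of entropic functions are entropic, and so are nonnegative multiples of the rank function of a rank-1 matroid. Hence, if $(a,b)$ is entropic, so is $(a,b')$ for all $b'\ge b$.
\end{lemma}
\begin{proof}
For a sum, pair two independent random vectors coordinate by coordinate. For $c\,\bu_\beta$, place the same variable of entropy $c$ at every coordinate in $\beta$, and constants elsewhere.
\end{proof}

For a random vector $X$, let $p(x_S)=\Pr(X_S=x_S)$ and
\[
\iota(S)=-\log p(X_S),\qquad S\subseteq N_n.
\]
Thus $\iota$ is a random set function, and $\iota(S)$ is a function of $X_S$.

\begin{lemma}\label{lem:point}
If the entropy function of $X$ lies in a face $G$ of $\Gamma_n$, then $\iota$ takes its values in the linear span of $G$. In particular, for $G=F$ there are real random variables $A,B$ with
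\begin{equation}\label{eq:key}
\iota(S)=A\,\br(S)+B\,\bu_\alpha(S)\quad\text{for all }S\subseteq N_n.
\end{equation}
\end{lemma}
\begin{proof}
Let $p(x)>0$. Equality in \eqref{eq:mon} means that $X_{N_n\setminus i}$ determines $X_i$, so $p(x)=p(x_{N_n\setminus i})$. Equality in \eqref{eq:sub} means that $X_i$ and $X_j$ are independent given $X_K$, so $p(x_{iK})p(x_{jK})=p(x_K)p(x_{ijK})$. Taking logarithms shows that $\iota$ satisfies the equalities of $G$. As $\iota(\emptyset)=0$, fact $(*)$ applies.
\end{proof}

A first consequence is the known description of the entropy functions on the ray of $M$ \cite{matus94,ccb}.

\begin{lemma}\label{lem:ray}
If $X$ has entropy function $c\,\br$, then $c=\log v$ for a positive integer $v$, and $p(X_S)=v^{-\br(S)}$ for all $S$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:point}, applied to the ray, gives $\iota=A\br$. Choose $i,j$ with $\br(ij)=2$. Then $X_i$ and $X_j$ are independent, so $A=\iota(i)=\iota(j)$ is constant. Hence $X_i$ is uniform on some number $v$ of values, and $A=c=\log v$.
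\end{proof}

\subsection{Entropy functions on $(M,U_\alpha)$ with $E\not\subseteq\alpha$}\label{sec:out}
The type will depend on whether the following holds:
\begin{equation}\label{eq:M}
\br(N_n)=2\ \text{ and }\ \alpha=E\setminus P\ \text{ for a parallel class }P.
\end{equation}

\begin{lemma}\label{lem:two}
Let $M$ have rank $2$ and let $P$ be a parallel class. Then $M$ has at least three parallel classes. If $E\setminus P\subseteq\alpha\subseteq E$, then $\alpha=E\setminus P$.
\end{lemma}
\begin{proof}
Put $\beta=E\setminus P$. With only two classes, $\br=\bu_P+\bu_\beta$ would not be on an extreme ray. So there are at least three, and $|\beta|\ge2$.

Now let $\beta\subseteq\alpha\subseteq E$. The only elemental inequalities that are strict for $\bu_\beta$ are the instances of \eqref{eq:sub} with $i,j\in\beta$ and $K\cap\beta=\emptyset$. If $K$ misses $\alpha$, such an instance is strict for $\bu_\alpha$. Otherwise $K$ meets $P$, and it is strict for $\br$, because $\br(K)=1$ and $\br(iK)=\br(jK)=\br(ijK)=2$. Thus $\bu_\beta$ satisfies the equalities of $F$, and so $\bu_\beta=a\br+b\bu_\alpha$ with $a,b\ge0$. Evaluating at an element of $P$ gives $a=0$, whence $\alpha=\beta$.
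\end{proof}

\begin{proposition}\label{prop:cy}
Suppose that $E\not\subseteq\alpha$ and that \eqref{eq:M} fails. If $(a,b)$ is entropic, then $a=\log v$ for a positive integer $v$.
\end{proposition}
\begin{proof}
Let $X$ have entropy function $(a,b)$. Take $z\in E\setminus\alpha$, and let $P$ be its parallel class. By \eqref{eq:key}, $A=\iota(z)$ is a function of $X_z$. By Lemma~\ref{lem:two} and the failure of \eqref{eq:M}, one of the following cases occurs. In each, \eqref{eq:key} gives a second formula for $A$.
\begin{enumerate}
\item Some $i\in E\setminus P$ is not in $\alpha$. Then $A=\iota(i)$.
\item $E\setminus P\subseteq\alpha$ and $\br(N_n)\ge3$. Choose $i,j$ with $\br(ijz)=3$. Then $i,j\in\alpha$ and $A=\iota(ij)-\iota(j)$.
\item $\alpha$ contains a loop $j$ of $M$. Choose $i\in E\setminus P$. Then $A=\iota(ij)-\iota(j)$.
\end{enumerate}
So $A$ is also a function of $X_S$, where $S=\{i\}$ in the first case and $S=\{i,j\}$ in the others. In all cases $\br(Sz)=\br(S)+1$. Since $z\notin\alpha$, we get $H(X_z|X_S)=a=H(X_z)$, so $X_z$ and $X_S$ are independent. Therefore $A=-\log p(X_z)$ is constant. Thus $X_z$ is uniform, and $a=H(X_z)$ is the logarithm of an integer.
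\end{proof}

In the next proposition, the inequality is due to Mat\'u\v{s} \cite{matus} and the construction is the one used in \cite{hc1,hc2}.

\begin{proposition}\label{prop:matus}
Suppose that \eqref{eq:M} holds. Every entropic $(a,b)$ satisfies $a+b\ge\log\lceil e^a\rceil$. If $a\le\log v\le a+b$ for some $v\in\chi_M$, then $(a,b)$ is entropic.
\end{proposition}
\begin{proof}
Take $z\in P$ and, by Lemma~\ref{lem:two}, nonparallel $i,j\in\alpha$. Let $X$ have entropy function $(a,b)$. Then $X_z$ is independent of $X_i$ and is a function of $(X_i,X_j)$. Let $m$ be the size of the support of $X_z$. Each value $x_i$ occurs together with all $m$ values of $X_z$, and hence with at least $m$ values $x_j$. For each of these, $p(x_j)=p(x_i)$, since $\iota(i)=\iota(j)$ by \eqref{eq:key}. So $p(x_i)\le1/m$ for all $x_i$, and
\[
a=H(X_z)\le\log m\le H(X_i)=a+b .
\]
As $m$ is an integer, the first claim follows.

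For the second, take the support of a random vector with entropy function $(\log v)\,\br$. By Lemma~\ref{lem:ray} it consists of $v^2$ tuples. Each nonloop coordinate takes $v$ values, parallel coordinates determine each other, and two nonloop coordinates from different classes show each pair of values exactly once. Draw the value of coordinate $z$ from a distribution of entropy $a$, and then draw $X$ uniformly from the $v$ tuples having that value. Every coordinate in $\alpha$ is then uniform. So $H(X_S)$ equals
\begin{itemize}
\item $0$ if $\br(S)=0$;
\item $a$ if $\br(S)=1$ and $S$ misses $\alpha$;
\item $\log v$ if $\br(S)=1$ and $S$ meets $\alpha$;
\item $a+\log v$ if $\br(S)=2$, in which case $S$ meets $\alpha$.
\end{itemize}
This is the point $(a,\log v-a)$. Now apply Lemma~\ref{lem:add}.
\end{proof}

\subsection{Entropy functions on $(M,U_\alpha)$ with $E\subseteq\alpha$}\label{sec:in}
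The first half of the next proof is the mixing construction of \cite[Lemma 6]{csirmaz}. The second half conditions on a common variable, as in \cite[Lemma III.11]{hc2}. We obtain that variable as a sufficient statistic, following the idea of the double Markovity lemma \cite{ck}. This avoids the support graph and the passage between bases used in \cite{hc2}.

\begin{proposition}\label{prop:nested}
Suppose that $E\subseteq\alpha$. Then $F$ is all-entropic if $\chi_M\ne\emptyset$, and non-entropic otherwise.
\end{proposition}
\begin{proof}
Let $\chi_M\neq\emptyset$ and $a,b>0$. By Lemma~\ref{lem:add}, $c\,\br$ is entropic for arbitrarily large $c$. Choose such a $c>a$ so large that a bit $T$ with $\Pr(T=1)=a/c$ has $H(T)\le b$. Let $Y$ have entropy function $c\,\br$ and be independent of $T$. For $i\in\alpha$, let $X_i$ be $Y_i$ if $T=1$ and a new symbol if $T=0$. Let the other $X_i$ be constant. As $E\subseteq\alpha$, the entropy function of $X$ is $(a,H(T))$. By Lemma~\ref{lem:add}, $(a,b)$ is entropic.

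Conversely, let $X$ have entropy function $(a,b)$ with $a>0$. We must show that $\chi_M\ne\emptyset$. We first find a variable $W$ of entropy $b$ that is a function of $X_q$ for every $q\in\alpha$. If $\alpha$ contains a loop $\ell$ of $M$, take $W=X_\ell$.

Otherwise $\alpha=E$, so $M$ has rank at least $3$ by Lemma~\ref{lem:two}. For every independent set $\{i,j,k\}$ of size three,
\[
I(X_i;X_j)=b,\qquad I(X_i;X_j|X_k)=0 .
\]
Fix such a set and define the random probability vector
\[
W=\Pr(X_k=\cdot\mid X_i,X_j).
\]
By the conditional independences, $W$ equals both $\Pr(X_k=\cdot\mid X_i)$ and $\Pr(X_k=\cdot\mid X_j)$. Thus $W$ is a function of $X_i$ and a function of $X_j$, and $X_k$ depends on $X_i$ only through $W$. By \eqref{eq:common},
\[
b=I(X_k;X_i)=I(X_k;W)\le H(W)\le I(X_i;X_j)=b .
\]
So $H(W)=b$, and $W$ is a function of $X_k$ as well. Any $q\in E$ can be augmented to an independent triple by two elements $s,t$ of $\{i,j,k\}$. Then $H(W|X_q)\le I(X_s;X_t|X_q)=0$ by \eqref{eq:common}, as required.

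With this $W$ we have $H(X_S|W)=a\,\br(S)$ for all $S$: the left side is $H(X_S)-b$ if $S$ meets $\alpha$, and both sides vanish otherwise. That is,
\[
a\,\br=\sum_w\Pr(W=w)\,\bh_w,
\]
where $\bh_w$ is the entropy function of $X$ given $W=w$. Since $\br$ is on an extreme ray and $a>0$, some $\bh_w$ is a positive multiple of $\br$. Lemma~\ref{lem:ray} now gives $\chi_M\ne\emptyset$.
\end{proof}

\subsection{Every face $(M,U_\alpha)$ has one of the four types}

\begin{theorem}\label{thm:main}
Let $F=(M,U_\alpha)$ be a 2-dimensional face of $\Gamma_n$, and let $E$ be the set of nonloops of the matroid $M$.
\begin{enumerate}
\item If $M$ has rank $1$, then $F$ is all-entropic.
\item If $M$ has rank at least $2$ and $E\subseteq\alpha$, then $F$ is all-entropic when $\chi_M\ne\emptyset$ and non-entropic when $\chi_M=\emptyset$.
\item If $M$ has rank $2$ and $\alpha=E\setminus P$ for a parallel class $P$, then $F$ is Mat\'u\v{s}-type.
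\item In all other cases, $F$ is Chen-Yeung-type.
\end{enumerate}
In particular, $F$ has one of the types of Definition~\ref{def:types}.
\end{theorem}
\begin{proof}
Case 1 follows from Lemma~\ref{lem:add}, case 2 from Proposition~\ref{prop:nested}, and case 3 from Proposition~\ref{prop:matus}. In case 4, Proposition~\ref{prop:cy} shows that $e^a$ is an integer at every entropic point, and Lemma~\ref{lem:add} shows that $(\log v,b)$ is entropic for $v\in\chi_M$ and $b\ge0$.
\end{proof}

This proves \cite[Theorem 17]{hc1}. The criteria of \cite[Theorem 16]{hc1} are phrased in terms of circuits, and we finish by translating to that form. Following the list in the proof of that theorem, call a circuit $C$ with $|C|\ge3$ \emph{all-entropic} if $C\subseteq\alpha$, \emph{Mat\'u\v{s}-type} if $|C|=3$ and $|C\cap\alpha|=2$, and \emph{Chen-Yeung-type} otherwise. When the restriction of $F$ to $C$ is a 2-dimensional face, this is its type by Theorem~\ref{thm:main}. Smaller circuits put no constraint on $(a,b)$, by Lemma~\ref{lem:add}.

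\begin{corollary}\label{cor:circuits}
Let $F=(M,U_\alpha)$ be a 2-dimensional face with $\br(N_n)\ge2$, and consider the circuits of size at least $3$.
\begin{enumerate}
\item[(a)] If all are all-entropic and $\chi_M\ne\emptyset$, then $F$ is all-entropic.
\item[(b)] If some circuit is Mat\'u\v{s}-type, none is Chen-Yeung-type, $\alpha\subseteq E$ and $\br(N_n)=2$, then $F$ is Mat\'u\v{s}-type.
\item[(c)] If some circuit is Chen-Yeung-type, then so is $F$. The same holds if some circuit is Mat\'u\v{s}-type and either $\alpha\not\subseteq E$ or $\br(N_n)>2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $\br$ is the sum of the rank functions of the components of $M$, so by extremality $M$ is connected on $E$. Hence any two nonparallel nonloops lie in a common circuit \cite[Chapter 4]{oxley}, which has size at least $3$.

In (a) this gives $E\subseteq\alpha$, so case 2 of Theorem~\ref{thm:main} applies. In (b), take $z\in E\setminus\alpha$, with parallel class $P$. An element of $E\setminus P$ outside $\alpha$ would lie with $z$ in a Chen-Yeung-type circuit. So $E\setminus P\subseteq\alpha$, and Lemma~\ref{lem:two} gives case 3. In (c) we have $E\not\subseteq\alpha$. Moreover \eqref{eq:M} fails, since it implies that $\br(N_n)=2$, that $\alpha\subseteq E$, and that each circuit considered has three elements, at most one of them outside $\alpha$. So case 4 applies.
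\end{proof}

\begin{remark}
The condition $\chi_M\neq\emptyset$ in (a) is necessary by Theorem~\ref{thm:main}. It is implicit in \cite[Theorem 16]{hc1}, whose proof first sets aside the matroids with $\chi_M=\emptyset$ by asserting that their faces are non-entropic. The classification needs that assertion only for $E\subseteq\alpha$, where it is proved above. For $E\not\subseteq\alpha$ we leave it undecided, as does \cite[Theorem III.3]{hc2}.
\end{remark}

\begin{remark}
In \cite{hc2} the bounds are also imposed on the axes, which our proofs cover. The types are made disjoint there by two further requirements. The Mat\'u\v{s} type requires some $v\ge2$ in $\chi_M$. This holds in case 3, as a rank-2 matroid is representable over every large finite field. The Chen-Yeung type requires an entropic point with $a,b>0$. In case 4 such a point exists if $\chi_M\ne\emptyset$, and a face with no such point is non-entropic by definition. Thus \cite[Theorems III.2 and III.3]{hc2} follow as well.
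\end{remark}

\end{document}
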